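# Discovery of Permutation Subgroups with a Single Symmetric Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how an unknown subgroup $H$ of $S_n$ can be represented by a linear map $M:\mathbb R^n\to\mathbb R^N$ followed by an $S_N$-invariant network. Karjol, Kashyap and Prathosh treat symmetric, cyclic and dihedral subgroups on $k$ coordinates with a different network for each family, and need $k\mid n$ for the last two. We show that one network with $N=24n$ covers all three families, for every $k$, as well as their products on disjoint coordinates. For cyclic shifts of $k$ coordinates, six random convolutions suffice. Thus $N=6k$, whereas the bounds in the literature are quadratic, and we prove that $N\ge4k$ is necessary for infinitely many $k$. The upper bounds follow from a general theorem that constructs $M$ for every subgroup of $S_n$. Its leading constant is optimal.

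## 1 INTRODUCTION

### 1.1 Background

An invariant network is usually designed for a group that is known in advance. When the group is unknown, one needs an architecture whose weights select the symmetry. Karjol et al. (2023) proposed a learnable linear map $M$ followed by a network invariant under a fixed group $G$. The subgroup is then read from $M$.

### 1.2 Invariance through Linear Transformations

Their Theorems 4.3 and 4.4 obtain $S_k$ from $G=S_n$, $\mathbb Z_k$ from $G=\mathbb Z_n$, and $D_{2k}$ from $G=D_{2n}$. The family must therefore be known beforehand, and the last two cases require $k\mid n$. Their general result, Theorem 4.5, lists conditions on $M$. It does not determine for which subgroups such a matrix exists or how large it must be.

We address these questions with $G=S_N$ throughout. The cost of the model is its *width* $N$, the number of rows of $M$.

### 1.3 Contributions

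Let $\mu(H)$ be the largest multiplicity of an irreducible representation of $H$ in $\mathbb C^n$. Let $\beta(H)$ be the degree needed for invariant polynomials to separate the orbits of *rational* vectors, taken to be at least 3.

- We realize every $H\le S_n$ with width $\mu(H)\beta(H)|H|$. The construction works for all real inputs simultaneously (Theorem 4.5).
- We deduce widths $6k$ for $\mathbb Z_k$ and $24k$ for $D_{2k}$. One $S_{24n}$-invariant architecture then covers all products of symmetric, cyclic and dihedral groups on disjoint coordinates (Theorem 4.6). Linear width is optimal.
- We show that the constant 6 cannot be replaced by anything below 4. In the general bound, $\beta(H)$ cannot be replaced by anything below $\beta(H)-2$ (Theorem 4.7).

## 2 PRIOR WORK

### 2.1 Discovery of Discrete Symmetries

Karjol et al. (2024) unify the three families with a permutation-invariant network whose inputs include $n^2$ pairs of coordinates. Their domain excludes vectors with a repeated coordinate, and their result on products requires non-isomorphic factors. They motivate the use of pairs by an obstruction for square matrices $M$. We keep the original architecture with scalar inputs and need neither restriction.

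### 2.2 Sorting-Based Invariants

Given a *window* $w$, the sorted list of the numbers $x^Thw$, $h\in H$, is an invariant of $x$. Cahill et al. (2022) show that $2n$ generic windows separate orbits, even if only the maxima are kept. Balan and Tsoukanis (2023) lower this count by the dimension of the fixed space. For $\mathbb Z_k$ this gives $2k-1$ windows, hence $k(2k-1)$ linear forms. Their refined criterion, which uses several entries of each list, still asks for at least $k$ windows in this case. These are the closest results to ours, and we reduce the count to six.

For point sets in dimension at least two, the number of sorted projections must grow with the number of points (Matoušek et al., 2008; Dym et al., 2025). Our lower bound uses a parity construction of a similar kind. Shafieasl and Phillips (2026) give a nonlinear sketch of size $k$ for cyclic signals. It is complete up to additional symmetries, for algebraic signals with distinct differences.

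### 2.3 Reconstruction from Moments

Grünbaum and Moore (1995) proved that correlations of order at most six determine a rational function on $\mathbb Z_k$ up to translation. Pebody (2004) studied all finite abelian groups, and Casper and Orozco (2025) give the bound $3r+3$ for rank $r$. These statements fail for real signals, where $\mathbb Z_p$ requires degree $p$ (see Domokos, 2025). We show that the rational degree nevertheless controls the number of windows needed for real signals.

## 3 PRELIMINARIES

We identify permutations with their matrices and put $X=[0,1]^n$. Let $H\le S_n$.

1. **Module.** A module is a finite-dimensional complex representation of $H$. We write $V=\mathbb C^n$ and let $\mu_\lambda$ be the multiplicity of the irreducible module $\lambda$ in $V$. Thus $\mu(H)=\max_\lambda\mu_\lambda$.

2. **Rational separating degree.** $\beta(H)$ is the least $d\ge3$ such that any $x,y\in\mathbb Q^n$ on which all $H$-invariant polynomials of degree at most $d$ agree lie in one orbit. It is finite by Noether's bound.

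3. **Coorbit.** For $x,w\in V$, define $x\star w\in\mathbb C^H$ by $(x\star w)(h)=x^Thw$. The space $R=\mathbb C^H$, with $(gf)(h)=f(hg)$, is the regular module, in which $\lambda$ has multiplicity $\dim\lambda$. The maps $w\mapsto x\star w$ are exactly the equivariant linear maps $V\to R$, as one sees by evaluating at $h=1$.

4. **Rank and free action.** The rank of an abelian group is its least number of generators. A subgroup of $S_n$ acts freely if no element other than the identity fixes an index.

5. **Realization.** Let $G\le S_N$ and $M\in\mathbb R^{N\times n}$. The pair $(G,M)$ *realizes* $H$ if
$$My\in G\cdot Mx\iff y\in H\cdot x\qquad\text{for all }x,y\in X.$$
When $G$ is not mentioned, it is $S_N$. The least width of a matrix realizing $H$ is denoted by $N(H)$. Appending zero rows to such a matrix preserves realization.

## 4 PROPOSED WORK

### 4.1 Problem Statement

We seek a matrix $M$ with few rows such that the functions $\phi\circ M$, with $\phi$ invariant under $S_N$, are *exactly* the $H$-invariant functions on $X$. Both inclusions matter. For example, the partial sums of $x\in X$ are already sorted, so the matrix of partial sums represents every function and identifies no subgroup.

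We use two known results. By Zaheer et al. (2017), every continuous $S_N$-invariant function on $[0,1]^N$ has the form $\rho\big(\sum_i\gamma(z_i)\big)$, with $\rho$ continuous and $\gamma(t)=(1,t,\dots,t^N)$. The second result is the following.

**Theorem 4.1 (Rational reconstruction; Grünbaum and Moore, 1995; Casper and Orozco, 2025).** *If $A\le S_n$ is abelian of rank $r\ge1$, then $\beta(A)\le3r+3$.*

The cited statements concern the regular action. The Appendix gives a proof in the form used here.

**Corollary 4.1.1.** *If $A$ as above has index $m$ in $H$, then $\beta(H)\le m(3r+3)$.*

*Proof.* Let $x,y$ be rational with $y\notin Hx$. A vector space is not a finite union of proper subspaces. Hence some $A$-invariant polynomial $f$ of degree at most $3r+3$ satisfies $f(hx)\ne f(y)$ for all $h\in H$. The product of $f(hz)-f(y)$ over the $m$ cosets $Ah$ is an $H$-invariant polynomial in $z$. It vanishes at $y$ but not at $x$. ∎

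Realization gives the required function class and also determines the subgroup.

**Lemma 4.2.** *Suppose that $(G,M)$ realizes $H$.*

*(a) The functions $\phi\circ M$, with $\phi$ invariant under $G$, are exactly the $H$-invariant functions on $X$. The same holds for continuous functions.*

*(b) $M$ is injective, so $N\ge n$.*

*(c) $H=\{\sigma\in S_n: M\sigma=gM\text{ for some }g\in G\}$.*

*(d) $|H|$ divides $|G|$.*

*Proof.* (a) The matrix $M$ induces a continuous injection $X/H\to\mathbb R^N/G$. By compactness, this is a homeomorphism onto a closed set. Functions on that set extend to $\mathbb R^N/G$, and continuous ones extend continuously by Tietze's theorem.

(b) A nonzero kernel vector would place a segment of $X$ inside a finite orbit.

(c) For $h\in H$, the subspaces $\ker(Mh-gM)$, $g\in G$, cover $X$, so one of them is $\mathbb R^n$. Conversely, $M\sigma=gM$ gives $\sigma x\in Hx$ for all $x\in X$. Choosing $x$ with distinct coordinates gives $\sigma\in H$.

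(d) The group $\{(h,g)\in H\times G:Mh=gM\}$ projects onto $H$ by (c) and injectively into $G$ by (b). ∎

### 4.2 Two Lemmas on Subspaces

Let $Z$ be a module and let $L_1,\dots,L_c$ be subspaces of $Z$, not necessarily invariant. For $w=(w_1,\dots,w_c)\in V^c$, define
$$\Phi_w:\operatorname{Hom}_H(V,Z)\to\bigoplus_{i=1}^c Z/L_i,\qquad \Phi_wT=(Tw_i+L_i)_{i}.$$
This map depends linearly on $w$. Put $K(w)=\ker\Phi_w$, and let $\Omega$ be the nonempty Zariski open set on which $\Phi_w$ has maximal rank. For any linear map $\ell$ defined on $\operatorname{Hom}_H(V,Z)$,
$$\{w\in\Omega:\ell(K(w))\ne0\}\ \text{ is Zariski open.}\tag{1}$$
Indeed, it is the subset of $\Omega$ on which the rank of $(\Phi_w,\ell)$ exceeds that maximal rank.

Call the system $(Z;L_1,\dots,L_c)$ *spanned* if, for every nonempty Zariski open $O\subseteq V^c$, the images $T(V)$ with $T\in K(w)$ and $w\in O$ span $Z$. This property passes to each quotient module of $Z$, equipped with the images of the $L_i$.

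The first lemma shows that the subspaces of a spanned system are large. Its proof uses a classical perturbation argument for spaces of matrices (Flanders, 1962).

**Lemma 4.3.** *If the system is spanned, $Z\ne0$, and $\lambda$ has multiplicity $a_\lambda$ in $Z$, then*
$$\sum_{i=1}^c\dim(Z/L_i)<\sum_\lambda\mu_\lambda\frac{a_\lambda(a_\lambda+1)}2 .$$

*Proof.* Let $\pi_\lambda$ be the isotypic projections of $Z$. If $a_\lambda>0$, the set of $w\in\Omega$ with $\pi_\lambda K(w)\ne0$ is nonempty by assumption and open by (1). Choose $w$ in all these sets. Then choose $T\in K(w)$ with $\pi_\lambda T\ne0$ whenever $a_\lambda>0$. The submodule $Y=T(V)$ contains a copy of every irreducible constituent of $Z$.

We claim that $\Phi_uT\in\operatorname{im}\Phi_w$ for every $u\in V^c$. Suppose not, and choose $T_1,\dots,T_q$ whose images form a basis of $\operatorname{im}\Phi_w$. For small $\varepsilon\ne0$, the vectors $\Phi_{w+\varepsilon u}T_j$ together with $\varepsilon^{-1}\Phi_{w+\varepsilon u}T=\Phi_uT$ are independent. This contradicts maximality of the rank.

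As $u$ varies, $\Phi_uT$ ranges over $\bigoplus_i(Y+L_i)/L_i$. Since $\Phi_w$ has a nonzero kernel,
$$\sum_i\dim\big((Y+L_i)/L_i\big)\le\operatorname{rank}\Phi_w<\dim\operatorname{Hom}_H(V,Z)=\sum_\lambda\mu_\lambda a_\lambda .$$
The quotient system on $Z/Y$ is spanned, and every positive multiplicity has dropped by at least one. By induction on the dimension, or trivially if $Y=Z$,
$$\sum_i\dim\big(Z/(Y+L_i)\big)\le\sum_\lambda\mu_\lambda\frac{a_\lambda(a_\lambda-1)}2 .$$
Adding the two inequalities proves the lemma. ∎

The second lemma shows that a nonzero invariant of low degree cannot vanish on many large subspaces. The change of inner product in its proof is an equivariant form of the scaling of Barthe (1998) and Forster (2002). The statement is related to the comparison of slice rank with $G$-stable rank (Derksen, 2022; Kazhdan and Polishchuk, 2021).

**Lemma 4.4.** *Let $\kappa>0$, and suppose that every proper submodule $Y$ of $Z$ satisfies*
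$$\sum_{i=1}^c\dim\big(Z/(Y+L_i)\big)<\kappa\dim(Z/Y).\tag{2}$$
*Let $Q$ be an $H$-invariant homogeneous polynomial on $Z$ of degree $d\ge1$, with $d\kappa\le c$. If $Q$ vanishes on every $L_i$, then $Q=0$.*

*Proof.* We may assume $Z\neq0$. Let $W=Z^*$, and let $U_i\subseteq W$ be the annihilator of $L_i$. Only finitely many dimensions occur in (2). By duality, there are $0<\kappa'<\kappa$ and $\delta>0$ such that
$$\sum_i\dim(U_i\cap Y)\le\kappa'\dim Y-\delta\quad\text{for every nonzero submodule }Y\subseteq W.\tag{3}$$
Fix an invariant Hermitian inner product on $W$, and let the columns of $B_i$ be a basis of $U_i$. On the set of operators $0\prec\Gamma\preceq I$ commuting with $H$, consider
$$F(\Gamma)=\sum_i\log\det(B_i^*\Gamma B_i)-\kappa'\log\det\Gamma ,$$
where an empty determinant equals 1.

*Step 1: $F$ attains its minimum.* It suffices to exclude a sequence with $\det\Gamma\to0$ along which $F$ is bounded above. For each term, choose an orthonormal eigenbasis with eigenvalues $e^{-t_1}\le\dots\le e^{-t_s}\le1$, and put $t_{s+1}=0$. Then $t_1\to\infty$. Pass to a subsequence on which the bases converge and the set $J=\{j:t_j>t_{j+1}\}$ is constant.

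Let $Y_j$ be the span of the first $j$ vectors of the limiting basis. For $j\in J$, it is a limit of sums of eigenspaces, hence a submodule. Let $J_i$ be the set of indices $j$ at which $\dim(U_i\cap Y_j)$ increases. By Gaussian elimination, the minor of $B_i$ on the rows $J_i$ is nonzero in the limiting basis. It is therefore bounded away from zero in the eigenbases along the tail of the sequence. The Cauchy–Binet formula gives
$$\log\det(B_i^*\Gamma B_i)\ge-\sum_{j\in J_i}t_j-O(1)=-\sum_{j\in J}(t_j-t_{j+1})\dim(U_i\cap Y_j)-O(1).$$
Also $-\log\det\Gamma=\sum_{j\in J}(t_j-t_{j+1})\dim Y_j$. By (3), $F(\Gamma)\ge\delta t_1-O(1)\to\infty$, a contradiction.

*Step 2: the averaged projections are small.* Let $\Gamma$ be a minimizer. Let $P_i$ be the orthogonal projection onto $\Gamma^{1/2}U_i$, and put
$$\bar P=\frac1{|H|}\sum_{h\in H}\sum_i hP_ih^{-1}.$$
Let $C$ be the orthogonal projection onto the top eigenspace of $\bar P$. It commutes with $H$, so $\Gamma^{1/2}(I-\varepsilon C)\Gamma^{1/2}$ is admissible for $0\le\varepsilon<1$. Differentiating $F$ at $\varepsilon=0$ gives
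$$0\le\kappa'\operatorname{tr}C-\sum_i\operatorname{tr}(P_iC)=\kappa'\operatorname{tr}C-\operatorname{tr}(\bar PC).$$
Hence $\bar P\preceq\kappa'I$.

*Step 3: $Q$ vanishes.* Regard $Q$ as a symmetric tensor in $W^{\otimes d}$. By polarization, its image in $(W/U_i)^{\otimes d}$ is zero. Thus the invariant tensor $Q'=(\Gamma^{1/2})^{\otimes d}Q$ satisfies $(I-P_i)^{\otimes d}Q'=0$.

Write $P^{(j)}$ for an operator $P$ acting on the $j$th tensor factor. The projections $P_i^{(1)},\dots,P_i^{(d)}$ commute, so
$$I-(I-P_i)^{\otimes d}\preceq\sum_{j=1}^dP_i^{(j)}.$$
Evaluate both quadratic forms at $Q'$, sum over $i$, and average over $H$. This gives
$$c\|Q'\|^2\le\sum_{j=1}^d\langle Q',\bar P^{(j)}Q'\rangle\le d\kappa'\|Q'\|^2.$$
Since $d\kappa'<c$, we have $Q'=0$. ∎

### 4.3 Main Results

**Theorem 4.5 (Arbitrary subgroups).** *Let $H\le S_n$ and $c\ge\mu(H)\beta(H)$. For almost every $(w_1,\dots,w_c)\in(\mathbb R^n)^c$, the following holds for all $x,y\in\mathbb R^n$:*
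$$\operatorname{sort}(x\star w_i)=\operatorname{sort}(y\star w_i)\ \text{ for }i=1,\dots,c\iff y\in Hx.\tag{4}$$
*If the $w_i$ are drawn independently and uniformly from $[i,i+1]^n$, then the matrix with rows $(hw_i)^T$, for $h\in H$ and $1\le i\le c$, realizes $H$ with probability one. In particular,*
$$N(H)\le\mu(H)\beta(H)|H|.$$

*Proof.* Write $\mu=\mu(H)$ and $\beta=\beta(H)$. The implication from right to left in (4) is immediate.

*Step 1: the collisions span a rational space.* Fix permutations $\tau_1,\dots,\tau_c$ of the coordinates of $R$. Apply the notation of Section 4.2 to the module $R\oplus R$ and the subspaces $L_i=\{(f,\tau_if):f\in R\}$. Identify $(x,y)\in V^2$ with the equivariant map $u\mapsto(x\star u,y\star u)$. Then
$$K(w)=\{(x,y)\in V^2:\ y\star w_i=\tau_i(x\star w_i)\text{ for all }i\}.$$
Let $E$ be the span of all $K(w)$ with $w\in\Omega$. By (1), a linear functional that vanishes on $K(w)$ for a Zariski dense set of $w\in\Omega$ vanishes on $E$. Hence the kernels over any such set already span $E$.

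The rational points of $\Omega$ are Zariski dense, and their kernels are defined by rational equations. So $E$ has a basis of rational vectors. We will show that $y\in Hx$ for every $(x,y)\in E$.

Let $Z\subseteq R\oplus R$ be the span of the images of the maps in $E$. It is a submodule with a rational basis. The system $(Z;L_1\cap Z,\dots,L_c\cap Z)$ is spanned, because $O\cap\Omega$ is dense for every nonempty Zariski open $O$. The polynomials
$$Q_d(f,g)=\sum_{h\in H}f(h)^d-\sum_{h\in H}g(h)^d$$
are $H$-invariant and vanish on every $L_i$.

*Step 2: $Z$ embeds in $R$.* In a nonzero quotient of $Z$, the multiplicities satisfy $a_\lambda\le2\dim\lambda$, so $(a_\lambda+1)/2\le\frac32\dim\lambda$. Applying Lemma 4.3 to each such quotient gives (2) with $\kappa=3\mu/2$. Since $c\ge3\mu$, Lemma 4.4 shows that $Q_2$ vanishes on $Z$.

The space $Z\cap(0\oplus R)$ is closed under complex conjugation, so it is spanned by real vectors $(0,g)$. For these, $Q_2(0,g)=0$ forces $g=0$. Projection to the first summand therefore embeds $Z$ in $R$.

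*Step 3: the invariants of degree at most $\beta$ agree.* Every quotient of $Z$ now has $a_\lambda\le\dim\lambda$, so $(a_\lambda+1)/2\le\dim\lambda$. Lemma 4.3 gives (2) with $\kappa=\mu$. By Lemma 4.4, $Q_d$ vanishes on $Z$ for $1\le d\le\beta$. That is,
$$\sum_{h\in H}(x^Thu)^d=\sum_{h\in H}(y^Thu)^d\qquad\text{for all }(x,y)\in E,\ u\in V.$$
The $d$th powers of linear forms span the homogeneous polynomials of degree $d$, so their averages over $H$ span the invariant ones. Thus all invariants of degree at most $\beta$ agree on $x$ and $y$.

By the definition of $\beta$, every rational point of $E$ lies in $\bigcup_{h\in H}\{(x,hx):x\in V\}$. This union is Zariski closed, and the rational points are Zariski dense in $E$. So the union contains $E$.

There are finitely many choices of $(\tau_1,\dots,\tau_c)$. Almost every real $w$ lies in all the corresponding sets $\Omega$, and (4) holds for each such $w$.

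*Step 4: one sort suffices.* Let $w_i\in[i,i+1]^n$, $x\in X$ and $s(x)=\sum_jx_j$. All entries of $x\star w_i$ lie in $[i\,s(x),(i+1)s(x)]$. Hence the increasing rearrangement of $Mx$ is the concatenation of the increasing rearrangements of the $x\star w_i$. By (4), $M$ realizes $H$ with probability one. ∎

**Corollary 4.5.1.** *If $H\le S_n$ contains a freely acting abelian subgroup $A$ of rank $r\ge1$ and index $m$, then $H$ is realized by a nonnegative matrix with $(3r+3)m^2n$ rows. In particular, for the actions on $k$ coordinates,*
$$N(\mathbb Z_k)\le6k,\qquad N(D_{2k})\le24k.$$

*Proof.* Every character of $A$ has multiplicity $n/|A|$ in $V$, so $\mu(H)\le n/|A|$. Combine Theorem 4.5 with Corollary 4.1.1 and $|H|=m|A|$. ∎

We can now place the three families in one architecture.

**Theorem 4.6 (Symmetric, cyclic and dihedral subgroups).** *Partition $\{1,\dots,n\}$ into sets $I_1,\dots,I_q$, with singletons allowed. Let $H=H_1\times\dots\times H_q$, where $H_l$ is the symmetric group of $I_l$, or the cyclic or dihedral group of some cyclic ordering of $I_l$. Then $H$ is realized by a matrix with $N=24n$ rows $m_i^T$. The continuous $H$-invariant functions on $X$ are exactly the functions*
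$$\psi(x)=\rho\Big(\sum_{i=1}^{N}\gamma(m_i^Tx)\Big),\qquad\rho\text{ continuous}.$$
*If no factor is dihedral, $N=6n$ suffices.*

*Proof.* Each $H_l$ is realized on its own coordinates by a nonnegative matrix $M_l$ with $N_l\le24|I_l|$ rows. Use the identity matrix for a symmetric group and Corollary 4.5.1 otherwise. For a non-dihedral factor, $N_l\le6|I_l|$. Rescale so that all entries lie in $[0,1]$. By Lemma 4.2(c) and transitivity, the columns of $M_l$ have a common sum $\nu_l>0$.

Define $Mx$ by stacking the blocks $M_lx_{I_l}+l\,s(x)\mathbf 1$. The multiset of entries of $Mx$ is $H$-invariant. The entries of block $l$ lie in $[l\,s(x),(l+1)s(x)]$, so this multiset determines the multiset of each block. In particular, it determines the block sums
$$b_l=\nu_l\sum_{j\in I_l}x_j+lN_l\,s(x).$$
It therefore determines $s(x)$, because
$$\sum_l\frac{b_l}{\nu_l}=\Big(1+\sum_l\frac{lN_l}{\nu_l}\Big)s(x).$$
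Subtracting the offsets recovers each $\operatorname{sort}(M_lx_{I_l})$, and hence the orbit of $x$.

Finally, append zero rows and rescale so that $MX\subseteq[0,1]^N$. The formula for $\psi$ follows from Lemma 4.2(a) and the theorem of Zaheer et al. (2017). ∎

### 4.4 Lower Bounds

Lemma 4.2(b) shows that linear width is optimal. The next result bounds the constants, for arbitrary matrices $M$.

**Theorem 4.7.** *Let $\mu,r\ge1$. In both parts, $A$ acts freely on $n=\mu|A|$ points, so that $\mu(A)=\mu$.*

*(a) Infinitely many abelian groups $A$ of rank $r$ satisfy*
$$(2r+2)n\le N(A)\le(3r+3)n.$$
*In particular, $4k\le N(\mathbb Z_k)\le6k$ whenever $k=30p$ with $p\ge7$ prime.*

*(b) If $r\ge3$, $p\ge(r+1)(\mu+1)$ is prime and $A=\mathbb Z_2^r\times\mathbb Z_p$, then*
$$N(A)\ge(r+1)n\ge\mu(A)\,(\beta(A)-2)\,|A|.$$

*Proof.* For (a), put $\eta=2$ and take distinct odd primes $q_0,\dots,q_r$. For (b), put $\eta=1$ and $q_0=\dots=q_r=1$. Let $p\ge(r+1)(\eta\mu+1)$ be a prime different from the $q_j$, and set
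$$B=\Big\{\epsilon\in\{\pm1\}^{r+1}:\prod_{j=0}^r\epsilon_j=1\Big\},\qquad A=B\times\mathbb Z_p\times\prod_{j=0}^r\mathbb Z_{q_j}.$$
This group has rank $r$. We prove that $N(A)\ge\eta\mu(r+1)|A|$.

Write the elements of $A$ as $(\epsilon,t,s)$, and let $\zeta_j$ be a primitive $q_j$th root of unity. Let $V_j$ be the real space of functions
$$(\epsilon,t,s)\mapsto\epsilon_j\operatorname{Re}\big(u(t)\zeta_j^{s_j}\big),\qquad u\in\mathbb C^p,\quad\sum_tu(t)=0.$$
It is translation invariant and has dimension $\eta(p-1)$. The spaces $V_j$ are independent, since they involve disjoint sets of characters. Identify $\mathbb R^n$ with the functions $A\to\mathbb R^\mu$. For $x_j\in V_j^\mu$ and real $w$, the function $x_j\star w$ is a real combination of translates of the components of $x_j$. Hence it lies in $V_j$.

Suppose that $M$ realizes $A$ with fewer than $\eta\mu(r+1)|A|$ rows. By Lemma 4.2(c), its multiset of rows splits into $A$-orbits. Let $w_1,\dots,w_c$ represent the orbits of size $|A|$. Then $c\le\eta\mu(r+1)-1$, and the choice of $p$ gives
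$$cp\le(r+1)\big(\eta\mu(p-1)-1\big).$$
So we can assign to each pair $(i,t)\in\{1,\dots,c\}\times\mathbb Z_p$ an index $j(i,t)$, using each index $j$ fewer than $\dim V_j^\mu$ times. Choose nonzero $x_j\in V_j^\mu$ satisfying the linear equations
$$(x_j\star w_i)(\mathbf 1,t,0)=0\qquad\text{whenever }j(i,t)=j.\tag{5}$$
Put $x=x_0+x_1+\dots+x_r$ and $y=-x_0+x_1+\dots+x_r$. We check that each orbit of rows takes the same multiset of values on $x$ and $y$.

*Orbits of full size.* Fix $i$ and $t$, and let $j=j(i,t)$. By (5), the function $x_j\star w_i$ is odd in $s_j$ on the slice of $A$ with this value of $t$. The substitution $s_j\mapsto-s_j$ thus negates the $j$th summand of $x\star w_i$ and preserves the others. If $j\ne0$, also change the signs of $\epsilon_0$ and $\epsilon_j$. The resulting permutation of the slice carries $x\star w_i$ to $y\star w_i$.

*Smaller orbits.* A row $w$ in such an orbit is fixed by an element $a$ of prime order, which lies in $B$, in $\mathbb Z_p$, or in some $\mathbb Z_{q_j}$. In each case, there is an index $j$ such that $a$ fixes no nonzero vector of $V_j$. Since $a$ fixes $x_j\star w$, this function is zero. If $j=0$, then $x\star w=y\star w$. Otherwise, changing the signs of $\epsilon_0$ and $\epsilon_j$ carries one to the other.

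However, $y\notin Ax$. Indeed, $ax=y$ would give $ax_0=-x_0$ and $ax_j=x_j$ for $j\ge1$. Raising $a$ to the odd power $pq_0\cdots q_r$ gives an element of $B$ with the same property. That element would be $(-1,1,\dots,1)$, which is not in $B$.

For small $\delta>0$, the vectors $\frac12\mathbf 1+\delta x$ and $\frac12\mathbf 1+\delta y$ lie in $X$ and in different orbits. Their images under $M$ still agree as multisets, because rows in one orbit have equal sums. This contradicts realization.

The upper bound in (a) is Corollary 4.5.1. The cyclic example is the case $\mu=r=1$, $q_0=3$, $q_1=5$. The last inequality in (b) follows from $\beta(A)\le r+3$, which is proved in the Appendix. ∎

## 5 DISCUSSION

### 5.1 Symmetric, Cyclic and Dihedral Subgroups

By Lemma 4.2(d), the condition $k\mid n$ cannot be removed while keeping $G=\mathbb Z_n$ for $\mathbb Z_k$, or $G=D_{2n}$ for $D_{2k}$. Theorem 4.6 removes it by passing to a symmetric group on linearly many points. The architecture then depends only on $n$. By Lemma 4.2(c), the subgroup is recovered as the set of column permutations that preserve the multiset of rows of $M$.

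### 5.2 Other Subgroups and Stability

Corollary 4.5.1 also covers periodic images. Translations of an image with $n$ entries and any number of colour channels are realized with width $9n$. Adding the rotations and reflections of the grid changes only the constant.

Balan et al. (2024, Theorem 1) prove that sorted coorbits which separate the orbits of a finite orthogonal group are bi-Lipschitz for the distance $\min_h\|x-hy\|$. Hence the embeddings of Theorem 4.5 are bi-Lipschitz.

### 5.3 Limitations

These results concern what the architecture can express. We do not prove that gradient descent finds a realizing matrix. The best uniform constant for cyclic groups is determined only to lie between 4 and 6, and we do not claim that 24 is optimal. For groups with $\mu(H)\beta(H)>2n$, the earlier count of $2n$ windows is smaller than ours.

## 6 CONCLUSION

A linear map followed by a symmetric network realizes every permutation subgroup. The number of windows needed is bounded by the largest multiplicity times the rational separating degree, and this bound is nearly attained. For cyclic and dihedral groups the number is constant, which gives one architecture of linear width for all three families of Karjol et al. (2023).

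## References

- Balan, R. and Tsoukanis, E. (2023). G-invariant representations using coorbits: injectivity properties. arXiv:2310.16365.
- Balan, R., Tsoukanis, E. and Wellershoff, M. (2024). Stability of sorting based embeddings. arXiv:2410.05446.
- Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.
- Cahill, J., Iverson, J. W., Mixon, D. G. and Packer, D. (2022). Group-invariant max filtering. arXiv:2205.14039.
- Casper, W. R. and Orozco, B. (2025). Reconstructing rational functions on finite abelian groups with higher autocorrelations. arXiv:2503.21022.
- Derksen, H. (2022). The G-stable rank for tensors and the cap set problem. *Algebra Number Theory* 16.
- Domokos, M. (2007). Typical separating invariants. *Transform. Groups* 12.
- Domokos, M. (2025). Separating polynomial invariants over non-closed fields of finite abelian groups. arXiv:2506.22889.
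- Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D. and Balan, R. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.
- Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37.
- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.
- Grünbaum, F. A. and Moore, C. C. (1995). The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Cryst.* A51.
- Karjol, P., Kashyap, R. and Prathosh, A. P. (2023). Neural discovery of permutation subgroups. *AISTATS*. arXiv:2309.05352.
- Karjol, P., Kashyap, R., Gopalan, A. and Prathosh, A. P. (2024). A unified framework for discovering discrete symmetries. *AISTATS*. arXiv:2309.02898.
- Kazhdan, D. and Polishchuk, A. (2021). Linear subspaces of minimal codimension in hypersurfaces. arXiv:2107.08080.
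- Matoušek, J., Přívětivý, A. and Škovroň, P. (2008). How many points can be reconstructed from k projections? *SIAM J. Discrete Math.* 22.
- Pebody, L. (2004). The reconstructibility of finite abelian groups. *Combin. Probab. Comput.* 13.
- Shafieasl, H. and Phillips, J. M. (2026). Rotation-invariant sketches for cyclic signals and shape comparison. arXiv:2605.27498.
- Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R. and Smola, A. (2017). Deep sets. *NeurIPS*.

## APPENDIX

### A.1 Proof of Theorem 4.1

We use the Fourier and Galois method of the works in Section 2.3, together with a Helly-type argument in the spirit of Domokos (2007).

Write the character group $\hat A$ additively, and decompose $x=\sum_\chi x_\chi$ with $ax_\chi=\chi(a)x_\chi$. Suppose that $x,y\in\mathbb Q^n$ agree on all invariants of degree at most $d$, where $d\ge6$.

If $\chi_1+\dots+\chi_l=0$, the entries of $x_{\chi_1}\otimes\dots\otimes x_{\chi_l}$ are invariants of degree $l$. Since $x_{-\chi}=\overline{x_\chi}$, the case $l=2$ shows that $x$ and $y$ have the same support $S\subseteq\hat A$. It also gives $y_\chi=D(\chi)x_\chi$ on $S$, with $|D(\chi)|=1$ and $D(-\chi)=D(\chi)^{-1}$. Hence
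$$\prod_{i=1}^lD(\chi_i)=1\quad\text{for every relation }\sum_{i=1}^l\chi_i=0\text{ in }S\text{ of length }l\le d.\tag{6}$$
Since $x$ is rational, Galois conjugation shows that $S$ contains all generators of $\langle\chi\rangle$ whenever it contains $\chi$. Let $C_1,\dots,C_q$ be the cyclic groups that arise in this way.

By the Chinese remainder theorem, every element of $2C_j$ is a sum of two generators of $C_j$. So every $\xi\in C_j$ is a sum of two or three generators. Define $\theta_j(\xi)$ as the product of $D$ over such a representation. By (6), this is well defined and $\theta_j(0)=1$.

For a generator $\chi$, at least one of $\xi$ and $\xi+\chi$ lies in $2C_j$. Appending $\chi$ or $-\chi$ to its two-term representation gives $\theta_j(\xi+\chi)=\theta_j(\xi)D(\chi)$. Thus $\theta_j$ is a character of $C_j$ that equals $D$ on the generators.

Let $\theta=\prod_j\theta_j$ on $\bigoplus_jC_j$, and let $\Lambda$ be the kernel of the sum map $\bigoplus_jC_j\to\hat A$. It suffices to show that $\theta$ is trivial on $\Lambda$. Then $\theta$ descends to $\sum_jC_j$ and extends to a character of $\hat A$. That character is evaluation at some $a\in A$, and $y=ax$.

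The group $\Lambda$ is generated by its elements of prime-power order. Let $(\xi_j)\in\Lambda$ have order a power of the prime $\ell$, and let $r_\ell\le r$ be the rank of the Sylow $\ell$-subgroup of $\hat A$. By the Burnside basis theorem, at most $r_\ell$ of the $\xi_j$ generate all the others. Expressing each remaining entry through these writes $(\xi_j)$ as a sum of elements of $\Lambda$ of $\ell$-power order, each with at most $r_\ell+1$ nonzero entries. Each such element expands into a relation in $S$ of length at most $3r+3$. For $d=3r+3$, equation (6) shows that $\theta$ is trivial on it. ∎

### A.2 The Bound $\beta(\mathbb Z_2^r\times\mathbb Z_p)\le r+3$

Let $r\ge3$, let $p$ be an odd prime, and repeat the argument with $d=r+3\ge6$. For $\ell=p$, there are at most two nonzero entries, so the relations have length at most six. Thus $\theta$ is trivial on the $p$-part of $\Lambda$.

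For $\ell=2$, there are at most $r+1$ nonzero entries, each in a group $C_j$ of order $2$ or $2p$. Entries of the first kind are generators. If at most one entry is of the second kind, the expansion has length at most $r+3$. Otherwise, add elements of order $p$ with sum zero to the entries of the second kind. This leaves the value of $\theta$ unchanged and makes every nonzero entry a generator, giving a relation of length at most $r+1$. In both cases (6) applies. ∎
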